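# The asymptotic throughput gap of irregular repetition slotted ALOHA and the value of coordinating replica numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the best expected throughput of Irregular Repetition Slotted ALOHA (IRSA) approaches one packet per slot. We assume a collision channel with ideal interference cancellation, replicas placed uniformly at random in a frame of $D$ slots, and at least $D$ backlogged sensors, which may stay silent. As $D\to\infty$, the smallest gap to unit throughput over all degree distributions is $(\kappa+o(1))D^{-2/5}(\ln D)^{-16/5}$, with an explicit constant $\kappa$. The same formula holds when a central controller chooses the number of replicas of every sensor. Such coordination gains at most $O(D^{-1/2}(\ln D)^{3/2})$, a vanishing fraction of the gap. The proof combines a limit law for the number of undecoded packets with an extremal problem for band-limited functions.**

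***Index Terms*—Medium access control, Irregular Repetition Slotted ALOHA, coordination, finite-length scaling, stopping sets**

## I. Introduction

In IRSA [2], each sensor sends several replicas of its packet in random slots of a frame, and the receiver applies successive interference cancellation (SIC). With a suitable degree distribution, the throughput tends to one as the frame grows [3]. Long frames cause delay, so medium access control (MAC) must be designed for a given frame length.

Nisioti and Thomos [1] address this problem by letting sensors learn, and coordinate, how many replicas to send. The slots themselves remain random. Their approach raises two questions. What is the best throughput that any choice of replica numbers can achieve in $D$ slots? How much of it requires coordination?

We answer both questions for large $D$, on the collision channel with uniformly placed replicas. Scaling laws for a fixed degree distribution suggest a gap of order $D^{-1/2}$. The true gap is polynomially larger, because of the last stage of SIC. If the degree-two sensors are a fraction $a$ below their critical number, then, at the relevant scale, about $3/(2Da^4)$ packets remain undecoded. Analyticity prevents this margin from being confined to the last stage, and it costs order $aD/(\ln D)^4$ slots. The optimum balances these two losses.

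Our contributions are:

- the first-order asymptotics of the optimal gap, including its constant, for at least $D$ backlogged sensors;
- a converse that covers every scheme, learned or centralized, that fixes the replica numbers before the slots are drawn;
- explicit degree distributions that approach this limit without coordination;
- a bound of $O(D^{-1/2}(\ln D)^{3/2})$ on the gain from coordinating replica numbers, for any number of backlogged sensors.

Section II reviews earlier work, and Section III gives the model and the main theorems. Section IV develops a representation of SIC, which Section V uses to count the undecoded packets. Section VI presents the design, Section VII proves the converse, and Section VIII concludes.

## II. Related work

Liva [2] introduced IRSA and its density evolution. Narayanan and Pfister [3] showed that truncations of Luby's soliton distribution [4] approach unit throughput. Paolini, Liva and Chiani [5] bounded the asymptotic threshold in terms of the rate of the scheme.

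For finite frames and a given distribution, the error floor is approximated in [6] and the waterfall region in [7]. The latter adapts the $D^{-1/2}$ scaling law of [8], whose refined form is proved for uniform hypergraphs in [9]. Learning methods [1], [10] search for good finite-frame policies. These works do not give a converse over distributions that vary with $D$, and we know of no earlier determination of the optimal rate.

Several of our tools have predecessors. The area identity, and the principle that capacity-approaching distributions must be flat, come from erasure coding [11]. Kudekar and Urbanke [12] recently bounded the slope mismatch of low-density parity-check ensembles with bounded check irregularity by a constant times the cube root of the gap to capacity. Lemma 11 is a sharp statement of this kind for IRSA.

Our exploration builds on the random lifetimes of Janson and Łuczak [13]. Brownian limits for the dual process of hypergraph identifiability appear in [14], [15], and the tricritical point of hypergraph cores is discussed in [16]. We treat repeated slots by the moment method of Bollobás [17]. Lemma 10 is a classical extremal inequality of the type studied in [18], and we include its proof.

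## III. Problem description

Consider $C$ sensors, each holding a packet, and a frame of $D$ slots. A *joint action* assigns a degree $l_i\in\{0,\dots,D\}$ to each sensor $i$. Given the action, each sensor independently transmits in a uniformly random set of $l_i$ slots. While some slot contains exactly one uncancelled replica, the receiver decodes that packet and cancels all its replicas. If $X$ packets are decoded, the throughput is $T=\mathbb EX/D$.

**Definition 1.** $T_{\rm co}(C,D)$ is the maximum throughput over joint actions. $T_{\rm ind}(C,D)$ is the maximum throughput when the degrees are drawn independently from a common distribution $\Lambda(x)=\sum_{l=0}^D\Lambda_lx^l$.

By conditioning on the action, $T_{\rm co}$ bounds the throughput of every frame under any rule that chooses the degrees before the slots are drawn. The rule may use buffers, past collisions and unlimited communication. In particular, the bound covers the learners of [1] on a common collision channel.

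Put

$$
\varepsilon=D^{-2/5}(\ln D)^{-16/5},\qquad a_*=\varepsilon(\ln D)^4,\qquad \beta=\frac{(5\pi)^4}{8},
$$

$$
\kappa=\min_{\alpha>0}\Big(\beta\alpha+\frac{3}{2\alpha^4}\Big)=\frac54(6\beta^4)^{1/5}\approx 2.28\times10^3. \tag{1}
$$

**Theorem 1.** As $D\to\infty$, uniformly in $C\ge D$,

$$
1-T_{\rm co}(C,D)=(\kappa+o(1))\varepsilon,\qquad 1-T_{\rm ind}(C,D)=(\kappa+o(1))\varepsilon .
$$

Every sequence of joint actions attaining this limit has $D-(4\kappa/5+o(1))D\varepsilon$ transmitting sensors. On average, $(\kappa/5+o(1))D\varepsilon$ of them remain undecoded.

**Theorem 2.** Uniformly in $C\ge1$,

$$
0\le T_{\rm co}(C,D)-T_{\rm ind}(C,D)=O\big(D^{-1/2}(\ln D)^{3/2}\big).
$$

For a joint action, let $u_l$ be the number of sensors of degree $l\ge1$. Define $m=\sum_lu_l$, $H_0=\sum_llu_l$, and

$$
P(y)=\frac1D\sum_l lu_ly^{l-1},\qquad g(y)=-\ln(1-y)-P(y)=\sum_{k\ge0}g_ky^k .
$$

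A *stopping set* is a set of transmitting sensors such that no slot contains exactly one of their replicas. SIC leaves the largest stopping set, called the *core*. Denote its number of sensors by $\Gamma$. Since $X=m-\Gamma$ and $\int_0^1P=m/D$,

$$
1-T=\int_0^1g(y)\,dy+\frac{\mathbb E\Gamma}{D}. \tag{2}
$$

We use three elementary facts.

- **(E1)** Deleting sensors can only shrink the core.
- **(E2)** $D-X$ is at least the number of slots occupied by the core. Indeed, packets are decoded in distinct slots, none of which contains a replica from the core.
- **(E3)** If $H_0>4D\ln D$, then $T=O(D^{-2})$. Indeed, a given slot initially contains exactly one replica with probability at most $\lambda e^{1-\lambda}$, where $\lambda=H_0/D$.

Throughout, $D$ is large, $c$ denotes a positive constant that may change, and $\tilde O$ hides powers of $\ln D$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $D$.

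We also use the Bernstein–Freedman inequality [19]. A martingale $M$ started at zero, with jumps bounded by $b$ and predictable quadratic variation at most $\sigma^2$, satisfies

$$
\Pr(\sup|M|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big). \tag{3}
$$

## IV. Interference cancellation as a planar exploration

In the *relaxed model*, every replica chooses its slot independently. A sensor is *looped* if two of its replicas share a slot. Decoding and stopping sets count replicas with multiplicity. Conditioning on the absence of looped sensors recovers IRSA.

### A. Construction

Give sensor $i$ a set of $l_i$ *stubs*, with independent uniform *marks* in $(0,1)$. Let $Y_i$ be its largest mark. Give each slot an independent rate-one Poisson process of *heights* in $(0,\infty)$. Call the $H_0$ lowest points of all these processes *balls*, label them in random order, and let $\mu_0$ be the next height.

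Given $\mu_0$, the balls have independent uniform slots and independent uniform heights in $(0,\mu_0)$. A uniform matching of stubs to balls therefore produces the relaxed model.

We reveal the matching while decoding. Unmatched stubs and balls are called *live*. Start from $(y,\mu)=(1,\mu_0)$ and repeat the following step.

1) If no slot has exactly one live ball, stop, and match the remaining stubs and balls uniformly.
2) Otherwise, match the ball in the first such slot to the live stub of largest mark. Lower $y$ to that mark.
3) Take the other stubs of the same sensor in a fixed order. Match each to the highest live ball, and lower $\mu$ to that height.

The *history* consists of $\mu_0$, the slots of all balls, and the pairs formed so far, with their marks and heights. By induction, given the history, the live marks and heights are independent and uniform on $(0,y)$ and $(0,\mu)$, respectively. Each partner selected above is thus uniform among the live candidates. Hence the matching is uniform, and the procedure performs SIC.

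A *state* is the value of $(y,\mu)$ initially or after a completed step. Let $R$ be the number of slots with exactly one live ball, and define:

- $H(y)=\sum_il_i\mathbf 1\{Y_i<y\}$;
- $S(v)$, the number of slots with exactly one Poisson point below $v$;
- $B(v)$, the number of points below $v$ in slots having at least two such points;
- $N(I,v)$, the number of pairs of the complete matching with mark in $I$ and height below $v$.

Pairs formed in 2) have mark at least $y$, and pairs formed in 3) have height at least $\mu$. A ball matched in 2) that lies below $\mu$ is the only point below $\mu$ in its slot. Consequently, in every state,

$$
H(y)=N([0,y),\mu),\qquad R=H(y)-B(\mu)=S(\mu)-N([y,1],\mu). \tag{4}
$$

**Lemma 3.** The points (mark, height) of the complete matching are distributed as the $H_0$ lowest points of a Poisson process of intensity $D$ on $(0,1)\times(0,\infty)$, with $\mu_0$ the next height.

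*Proof.* We claim that, given the history, the $n$ pairs still to be formed are, as a set, an independent uniform sample from $(0,y)\times(0,\mu)$. This is clear if the procedure has stopped.

Otherwise, the next pair has the law of the rightmost point of such a sample in case 2), and of the highest point in case 3). The history determines which case applies. By induction on $n$, the other pairs form a uniform sample from the reduced rectangle. This proves the claim. Finally, $D\mu_0$ has the Gamma distribution with parameter $H_0+1$. □

### B. Concentration

**Lemma 4.** Suppose that $H_0\le4D\ln D$, all degrees are at most $L\le D$, and $(\ln D)^2\le t\le D$. Put $L_y=\min\{L,3t/(1-y)\}$ and $r(x)=\sqrt{tx}+t$. With probability at least $1-e^{-t}$, we have $\mu_0=O(\ln D)$ and, for all $y\in[0,1]$ and $v\le\mu_0$,

$$
H(y)=DyP(y)+O\Big(\sqrt{tL_yDyP(y)}+tL_y\Big), \tag{5}
$$

$$
N(I,v)=Dv|I|+O(r(Dv|I|))\quad\text{for } I=[0,y)\text{ and }I=[y,1], \tag{6}
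$$

$$
S(v)=Dve^{-v}+O(r(Dve^{-v})), \tag{7}
$$

$$
B(v)=Dv(1-e^{-v})+O(r(Dv^2))\quad\text{if } v\le1. \tag{8}
$$

*Proof.* At fixed arguments, Bernstein's inequality gives each estimate with failure probability $O(e^{-2t})$, as follows.

For (5), use $\Pr(Y_i<y)=y^{l_i}$. Sensors of degree above $L_y$ have expected total contribution at most $H_0e^{-3t}$. The other summands are at most $L_y$, and their total variance is at most $L_yDyP(y)$.

The count in (6) is Poisson, after extending the process of Lemma 3 above $\mu_0$. The count in (7) is binomial. In (8), the slots contribute independently, and each contribution has $k$th moment $O(k!\,v^2)$. The bound on $\mu_0$ is a Gamma tail bound.

Now take a union bound over a grid of mesh $D^{-4}$. Between adjacent grid points, the means change by $O(1)$ and $L_y$ changes by a bounded factor. The counts $H,N,B$ are monotone in each argument. The count $S$ changes by at most the number of intervening Poisson points, which is $O(t)$ with the required probability. □

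## V. Undecoded packets near unit throughput

Set $\gamma=D^{-0.41}$, $y_1=D^{-0.05}$ and $y_2=D^{-0.21}$.

**Definition 2.** For $\alpha>0$, a sequence of joint actions is *$\alpha$-admissible* if:

- **(A1)** no sensor has degree one or degree above $1/\gamma$, and $P(y)\le\sum_{1\le k\le1/\gamma}(1/k-\gamma)y^k$ on $[0,1]$;
- **(A2)** $a:=g_1=(\alpha+o(1))a_*$, and $g(y)=ay+O(D^{-0.42}y)$ on $[0,2y_1]$.

**Theorem 5.** For $\alpha$-admissible actions in the relaxed model, $Da^4\Gamma$ converges in distribution to $\zeta^4/2$, where $\zeta$ is standard normal. Moreover,

$$
\mathbb E\Gamma=\Big(\frac{3}{2\alpha^4}+o(1)\Big)D\varepsilon .
$$

We first show that SIC passes level $y_1$, and then describe its fluctuations below that level. In this section, Lemma 4 is applied with $t=(\ln D)^2$ and $L=1/\gamma$. Admissibility gives $y/2\le P(y)\le y\ln D$.

### A. The early stage

**Lemma 6.** W.o.p., $R>0$ in every state with $y\ge y_1/2$.

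*Proof.* Put $\ell=\min\{1/\gamma,1/(1-y)\}$. By (A1),

$$
e^{-P(y)}\ge c/\ell,\qquad g(y)\ge\gamma\sum_{1\le k\le1/\gamma}y^k\ge\Delta:=c\gamma y\ell,
$$

where we may take $\Delta\le y$. Equations (4)–(6) give $\mu=P(y)+\tilde O(\sqrt{\ell/D})$. The error is $o(\Delta)$, because $\gamma y\sqrt D\ge D^{0.04}/2$. Hence $1-y\le e^{-\mu-\Delta/2}$.

Let $x=D\mu e^{-\mu}\ge cDy/\ell$. By (4), (6) and (7),

$$
R\ge x(1-e^{-\Delta/2})-O(\sqrt{tx}+t).
$$

This is positive, since $x\Delta^2\ge cD\gamma^2y^3\ge cD^{0.03}$. □

### B. The late stage

By (A2), $P(y)\sim y$ uniformly on $(0,2y_1]$, and $u_2\sim D/2$. Also, $g(y_1)=ay_1+g_2y_1^2+O(y_1^3\ln D)$. Comparing this with (A2) gives $g_2\to0$, that is, $u_3\sim D/6$.

Call a Poisson point an *excess point* if at least two points of its slot lie below it. The following hold w.o.p.

- **(F1)** Sensors with $Y_i\le1/2$ have degree $O(t)$, and every slot has at most $t$ points below height one.
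- **(F2)** Every interval $I\subset[0,s]$, with $s\le2y_1$, contains $\tilde O(Ds^2|I|+1)$ excess points and values $Y_i$ with $l_i\ge3$.
- **(F3)** Every subinterval of $[y_2/2,y_1]$ of length $D^{-0.7}$ contains some $Y_i$.

Here (F1) follows from a union bound. The counts in (F2) have mean $\tilde O(Ds^2|I|)$, and those in (F3) have mean at least $cD^{0.09}$. Both statements follow from (3), truncation as in (F1), and a grid.

Define $Z=\ln(H(y)/B(\mu))$. By (4), $Z\ge0$, with equality exactly when SIC stops.

**Lemma 7.** There is a compensated Poisson integral $\Xi(y)$, for $y_2\le y\le y_1$, with the following properties. It has independent increments, $\Xi(y_1)=0$, its jumps on $[y,y_1]$ are $O(1/(Dy^2))$, and

$$
\operatorname{Var}\Xi(y)=\frac{1+o(1)}D\Big(\frac1y-\frac1{y_1}\Big).
$$

W.o.p., every state with $y\in[y_2,y_1]$ satisfies

$$
Z=a+\Xi(y)+O(D^{-0.42}). \tag{9}
$$

*Proof.* *Step 1: rough estimates.* In these states, Lemma 4 gives

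$$
H=DyP(y)+\tilde O(y\sqrt D),\quad \mu=P(y)+\tilde O(D^{-1/2}),\quad B=D\mu(1-e^{-\mu})+\tilde O(y\sqrt D). \tag{10}
$$

Let $\psi(y)=\ln\big(y/(1-e^{-P(y)})\big)$. Since $e^{-P(y)}=(1-y)e^{g(y)}$, (A2) gives $\psi(y)=a+O(D^{-0.42})$. By (10),

$$
Z=\psi(y)+\tilde O\big(1/(y\sqrt D)\big).
$$

Thus $H\ge cD^{0.58}$ and $R/H=\tilde O(D^{-0.29})$ throughout. By (F3), the first state below $y_1$ has $y\ge y_1-D^{-0.7}$, and there $Z=a+O(D^{-0.42})$.

*Step 2: increments.* Consider a step that decodes a sensor of degree $l$. Operation 2) leaves $B$ unchanged. Just before each of the $l-1$ matchings in 3), let $n$ be the number of live balls, and let $B$ be the number of them that share a slot with another live ball. Let $j$ be the number of live balls in the slot that is hit.

The matching reduces $B$ by $2\cdot\mathbf 1\{j\ge2\}-\mathbf 1\{j\ge3\}$. Expanding the logarithms, the change of $Z$ over the step is

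$$
\frac{l-2}{H}-\sum\frac{\mathbf 1\{j\ge3\}}{B}+2\sum\Big(\frac{\mathbf 1\{j\ge2\}}{B}-\frac1n\Big)+O\Big(\frac{l^2}{H^2}\Big), \tag{11}
$$

where the sums run over these $l-1$ matchings. By (F1), the remainders of all steps total $\tilde O(D^{-0.58})$.

Given the history, $\Pr(j\ge2)=B/n$. The summands of the third term are therefore martingale differences, with conditional variance $4(n-B)/(n^2B)$. Start this martingale at the first state below $y_1$. Stop it if $n<cD^{0.58}$ or $n-B>D^{-0.28}n$. By Step 1 and (F1), w.o.p. this does not happen in the range considered.

The stopped martingale has jumps $O(D^{-0.58})$ and predictable quadratic variation $O(D^{-0.86})$. By (3), it is $O(D^{-0.42})$ w.o.p.

*Step 3: independent sums.* The matchings with $j\ge3$ remove exactly the excess points that $\mu$ passes. Define

$$
\xi(y)=\sum_{i:\ y\le Y_i<y_1}\frac{l_i-2}{DY_iP(Y_i)}-\sum_{\substack{V\text{ excess}\\ P(y)\le V<P(y_1)}}\frac1{DV(1-e^{-V})}.
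$$

The first two terms of (11) sum to $\xi(y)+\tilde O(D^{-1/2})$. To see this, consider a dyadic scale $s$. By (F2), it has $\tilde O(Ds^3)$ nonzero terms, each of size $\tilde O(1/(Ds^2))$. By (5) and (8), replacing $H$ and $B$ by their means changes each term by a relative amount $\tilde O(1/(s\sqrt D))$. The endpoints of the sums move by $\tilde O(D^{-1/2})$, which by (F2) costs a further $\tilde O(D^{-1/2})$.

The density of $Y_i$ is $l_is^{l_i-1}$, and excess points have intensity $D(1-e^{-v}-ve^{-v})$. Therefore

$$
\mathbb E\xi(y)=\int_y^{y_1}\Big(\frac{P'(s)}{P(s)}-\frac1s\Big)ds-\int_{P(y)}^{P(y_1)}\Big(\frac1v-\frac{e^{-v}}{1-e^{-v}}\Big)dv=\psi(y)-\psi(y_1).
$$

This is $O(D^{-0.42})$, so (9) holds with $\xi-\mathbb E\xi$ in place of $\Xi$.

*Step 4: reduction to Poisson processes.* Consider the contributions to $\xi$ from sensors of degree at least four, and from points that are fourth or higher in their slots. Group them by sensor and by slot, and truncate as in (F1). The truncation changes the means negligibly. The resulting summands are independent and bounded by $\tilde O(D^{-0.58})$. Their total variance is

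$$
\tilde O\Big(\int_{y_2/2}^{2y_1}\frac{Ds^3}{D^2s^4}\,ds\Big)=\tilde O(1/D).
$$

By (3), monotonicity and a grid, their centered contribution is w.o.p. $\tilde O(D^{-1/2})$, uniformly in $y$.

Two independent samples remain: $u_3$ values with density $3s^2$, and $D$ third points with density $v^2e^{-v}/2$. Replace the sample sizes by independent Poisson variables with the same means. W.o.p., this adds or removes $\tilde O(\sqrt D)$ independent terms. Each is $O(D^{-0.58})$ and has expected absolute value $O(1/D)$. By (3), their total effect is w.o.p. $\tilde O(D^{-1/2})$.

Let $\Xi$ be the resulting centered sum. Both Poisson processes have intensity $(1+o(1))Ds^2/2$, and both have weights $(1+o(1))/(Ds^2)$. This gives the stated variance and jumps. □

*Proof of Theorem 5.* Use the time variable $\theta=1/(Da^2y)$. The levels $y_1$ and $y_2$ correspond to times tending to $0$ and $\infty$. Set $\Xi=0$ above $y_1$.

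On bounded time intervals, $\Xi/a$ has independent increments, variance $\theta+o(1)$, and jumps $O(Da^3)=o(1)$. By the martingale central limit theorem [20, Thm. 7.1.4], it converges to a standard Brownian motion $W$.

By (9), $Z/a=1+\Xi/a+o(1)$ in every state reached. By (F3), the time between successive levels $Y_i$ tends to zero on bounded intervals. Almost surely, $W$ goes below $-1$ immediately after first hitting it. Together with Lemma 6, these facts show that the time at which SIC stops converges to that hitting time, whose law is that of $\zeta^{-2}$.

The final level $y_f$ thus satisfies $Da^2y_f\Rightarrow\zeta^2$. By (10), (F1) and (F2), $\Gamma\sim Dy_f^2/2$ when $y_f\ge y_2$. This proves the convergence in distribution.

For the mean, let $y\in[y_2,y_1]$. Outside the exceptional events above, $y_f\ge y$ implies $\inf_{[y,y_1]}\Xi\le-a/2$. Since $a\le y$, (3) bounds the probability of this by $2e^{-cDa^2y}$. Outside the same events, $y_f<y_1$ and $\Gamma=O(D\max\{y_f,y_2\}^2)$, while $\Gamma\le D\ln D$ always. Hence $Da^4\Gamma$ is uniformly integrable. Finally, $\mathbb E\zeta^4=3$ and $1/(Da_*^4)=D\varepsilon$. □

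### C. Return to distinct slots

**Lemma 8.** Consider $\alpha$-admissible actions.

(i) For $C\ge D$, we have $1-T_{\rm co}(C,D)\le\int_0^1g+(\tfrac32\alpha^{-4}+o(1))\varepsilon$.

(ii) In the IRSA model, these actions have $\mathbb E\Gamma\ge(\tfrac32\alpha^{-4}-o(1))D\varepsilon$.

*Proof.* (i) By (A1), $g\ge0$, so $m\le D\le C$. In the relaxed model, merge replicas of the same sensor that share a slot. Every stopping set after merging was one before, so the core does not grow. Given the merged degrees, the slot sets are independent and uniform. The merged frame therefore comes from a randomized joint action with $m$ transmitting sensors. Theorem 5 gives (i).

(ii) Redraw the slots of each looped sensor as a uniform set of $l_i$ distinct slots. The result is an IRSA frame, independent of which sensors were looped. Let $\Gamma'$ be the size of its core, and keep $\Gamma$ for the relaxed core. If the relaxed core has no looped sensor, it remains a stopping set, and $\Gamma'\ge\Gamma$.

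Condition on the history when SIC stops, so that the $H$ remaining stubs and balls are matched uniformly. With probability $1-o(1)$, we have $y_f\in[y_2,y_1]$ and, by (F1) and (F2):

- there are $(1+o(1))H/2$ remaining sensors of degree two;
- the other remaining sensors contain $o(H)$ pairs of stubs in total;
- there are $(1+o(1))H$ ordered pairs of live balls sharing a slot, and each meets $O(t)$ other such pairs.

For such histories, the expected number of looped core sensors of degree at least three is $o(1)$. The number of looped sensors of degree two has $k$th factorial moment $(1+o(1))(H/2)^kH^k/H^{2k}\to2^{-k}$. It is therefore asymptotically Poisson with mean $1/2$, and the core has no looped sensor with conditional probability $e^{-1/2}+o(1)$.

Let $\mathcal A$ be the event that no sensor of degree two is looped. Then $\Pr(\mathcal A)=(1-1/D)^{u_2}\to e^{-1/2}$. A looped sensor of degree two is itself a stopping set, so a core without looped sensors implies $\mathcal A$. Uniformly in $k$,

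$$
\Pr(\Gamma'\ge k)\Pr(\mathcal A)=\Pr(\Gamma'\ge k,\ \mathcal A)\ge e^{-1/2}\Pr(\Gamma\ge k)-o(1).
$$

Theorem 5 and Fatou's lemma give (ii). □

## VI. MAC design

### A. Choice of the degrees

We need a function $g$ with a large slope at zero and a small area. Let $J_2$ be the Bessel function of order two, and put

$$
F_0(s)=\Big(\frac{32J_2(s/2)}{s^2}\Big)^2 .
$$

This function is even, entire and nonnegative on $\mathbb R$, with $F_0(0)=1$. Poisson's integral for $J_2$ and the identity $\int_0^\infty J_2(x)^2x^{-1}dx=1/4$ [21] give

$$
|F_0(z)|\le e^{|\operatorname{Im}z|},\qquad \int_0^\infty2s^3F_0(s)\,ds=512 .
$$

Fix $\alpha>0$, $\rho\in(0,1)$ and $\delta\in(0,2/5)$. Define

$$
K=\frac4\pi\Big(\frac25-\delta\Big)\ln D,\qquad h(y)=\alpha a_*\,y\,F_0\big(K\operatorname{artanh}(\rho\sqrt y)\big)=\sum_{k\ge1}h_ky^k .
$$

Since $F_0$ is even, $h$ is analytic for $|y|<\rho^{-2}$. In this disc, the imaginary part of the artanh is less than $\pi/4$ in absolute value. Thus $|h|=\tilde O(D^{-\delta})$, and Cauchy's estimate gives $|h_k|\le D^{-\delta/2}\rho^{2k}$.

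With $k_0=\lfloor1/(4\gamma)\rfloor$, choose

$$
u_{k+1}=\Big\lfloor\frac D{k+1}\Big(\frac1k-2\gamma-h_k\Big)\Big\rfloor,\qquad1\le k\le k_0, \tag{12}
$$

and use no other positive degrees. These counts are nonnegative, since $1/k-2\gamma\ge1/(2k)\ge|h_k|$. With rounding terms $0\le e_k\le(k+1)/D\le\gamma$,

$$
g(y)=h(y)+\sum_{1\le k\le k_0}(2\gamma+e_k)y^k+\sum_{k>k_0}\Big(\frac1k-h_k\Big)y^k. \tag{13}
$$

Condition (A1) holds because $h\ge0$ on $[0,1]$ and $\sum_{k>k_0}|h_k|\le\gamma$. Condition (A2) follows from (13), from $\gamma=o(a_*)$, and from $h(y)=\alpha a_*y(1+O(K^2y))$ on $[0,2y_1]$.

For the area, substitute $w=\operatorname{artanh}(\rho\sqrt y)$, so that $y\,dy\le2\rho^{-4}w^3dw$. By (13),

$$
\int_0^1g\le\frac{512\,\alpha a_*}{(\rho K)^4}+O(\gamma\ln D)=\Big(\frac{\beta\alpha}{\rho^4(1-5\delta/2)^4}+o(1)\Big)\varepsilon .
$$

Apply Lemma 8(i) with $\alpha=(6/\beta)^{1/5}$. Letting first $D\to\infty$, and then $\rho\to1$ and $\delta\to0$, we obtain

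$$
1-T_{\rm co}(C,D)\le(\kappa+o(1))\varepsilon\qquad(C\ge D). \tag{14}
$$

### B. Removing the coordination

*Proof of Theorem 2.* The first inequality follows by conditioning on the degrees. For the second, let $u_l$ be the counts of an optimal joint action. By (E3), we may assume that $H_0\le4D\ln D$. Set

$$
\Lambda_l=\frac1C\max\big\{u_l-6\sqrt{u_l\ln D},\,0\big\}\qquad(l\ge1), \tag{15}
$$

and put the remaining mass on $\Lambda_0$. Let $\hat u_l$ be the number of sensors that draw degree $l$. By (3), $\Pr(\hat u_l>u_l)\le2D^{-18}$.

If $\hat u_l\le u_l$ for all $l\ge1$, the new frame can be obtained by deleting sensors from the coordinated frame. By (E1), each deletion loses at most one decoded packet. Hence

$$
D(T_{\rm co}-T_{\rm ind})\le o(1)+\sum_l\mathbb E|u_l-\hat u_l|\le o(1)+7\sqrt{\ln D}\sum_l\sqrt{u_l}.
$$

By Cauchy–Schwarz, $\sum_l\sqrt{u_l}\le\big(H_0\sum_{l\le D}1/l\big)^{1/2}=O(\sqrt D\ln D)$. □

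The same argument applies to the counts (12). Thus (12) and (15) give explicit uncoordinated schemes that approach the bound (14).

## VII. Optimality analysis

In this section, we consider an arbitrary sequence of joint actions with $1-T=O(\varepsilon)$. We show that $g$ is essentially nonnegative, and then that its area controls its slope at zero. Write $g_-=\max\{-g,0\}$ and $y_*=D^{-0.19}$.

### A. A necessary condition

**Lemma 9.** We have $P(1)\le4\ln D$, $\int_0^1g\le O(\varepsilon)$, and $\int_{y_*}^1g_-=o(\varepsilon)$.

*Proof.* The first two statements follow from (E3) and (2). For the third, we claim that

$$
g(y)\ge-\frac{(\ln D)^3}{\sqrt D\,y(1-y)}\qquad\text{on }[y_*,\,1-D^{-0.45}]. \tag{16}
$$

Integrating (16), and using $g_-\le4\ln D$ on the remaining interval, gives $\int_{y_*}^1g_-=\tilde O(D^{-0.45})$, as required.

Suppose that (16) fails at $y_0$. Put

$$
q=1-y_0,\quad \eta=\frac{(\ln D)^3}{\sqrt D\,y_0q}=o(1),\quad L=\Big\lceil\frac{10\ln D}q\Big\rceil,\quad t=\frac{(\ln D)^3}q .
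$$

Delete all sensors of degree above $L$. This lowers $P(y_0)$ by at most $D^{-9}$.

Since $L^2\le D$, the relaxed model for the remaining sensors has no looped sensor with probability at least

$$
\exp\Big(-\sum_il_i^2/D\Big)\ge e^{-4L\ln D}=e^{-o(t)}.
$$

The conclusions of Lemma 4 therefore hold with probability $1-o(1)$ conditionally on this event, that is, in the IRSA model. When they hold, $H(y_0)=Dy_0(P(y_0)+o(\eta))$.

Suppose that SIC reaches a state with $y<y_0$, and take the first one. By (4) and (6),

$$
H(y_0)-L\le H(y)\le N([0,y_0),\mu)\le Dy_0(\mu+o(\eta)).
$$

Thus $\mu\ge-\ln q+\eta/2$. Put $x=D\mu q\ge Dy_0q$. Then

$$
R\le S(\mu)-N([y_0,1],\mu)\le-x(1-e^{-\eta/2})+O(\sqrt{tx}+t).
$$

Since $x\eta^2\ge t(\ln D)^3$, this is negative, which is impossible.

So the core contains at least $H(y_0)\ge Dy_0^2\ge D^{0.62}$ replicas with probability $1-o(1)$. By (E1), the same holds before the deletion. With probability $1-o(1)$, no slot has more than $(\ln D)^2$ replicas. By (E2), $D(1-T)\ge(1-o(1))D^{0.62}/(\ln D)^2$, contradicting $1-T=O(\varepsilon)$. □

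### B. The cost of a margin

We use three classical facts about an entire function $\phi$ of exponential type at most $\tau$, with $|\phi|\le A$ on $\mathbb R$ [22, Thms. 6.2.4, 11.1.2, 7.5.1]:

- $|\phi(z)|\le Ae^{\tau|\operatorname{Im}z|}$;
- $|\phi'|\le\tau A$ on $\mathbb R$;
- if $\phi\ge0$ on $\mathbb R$, then $\phi=|U|^2$ on $\mathbb R$ for an entire function $U$ of type at most $\tau/2$.

**Lemma 10.** Let $F$ be entire of exponential type at most one, and bounded and nonnegative on $\mathbb R$. Then $\int_{\mathbb R}|s|^3F(s)\,ds\ge512F(0)$.

*Proof.* Assume that the integral is finite. Write $F=|U|^2$, and let $U_e$ be the even part of $U$. Then $|U_e(0)|^2=F(0)$ and $\int|s|^3|U_e|^2\le\int|s|^3F$.

The function $x\mapsto U_e(|x|)$ is square integrable on $\mathbb R^4$. It extends to an entire function on $\mathbb C^4$ that is $O(e^{|\operatorname{Im}z|/2})$. By the Paley–Wiener theorem, its Fourier transform is supported in the ball of radius $1/2$, whose volume is $\pi^2/32$. Fourier inversion, Cauchy–Schwarz and Plancherel's identity give

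$$
F(0)\le\frac{\pi^2/32}{(2\pi)^4}\int_{\mathbb R^4}|U_e(|x|)|^2dx=\frac1{512}\int_{\mathbb R}|s|^3|U_e(s)|^2ds.\qquad\square
$$

**Lemma 11.** For each fixed $k$, $g_k=O(\varepsilon(\ln D)^{2k+2})$. Moreover,

$$
\int_0^1g\ge\frac{\beta g_1}{(\ln D)^4}-o(\varepsilon).
$$

*Proof.* Let $f(w)=g(\tanh^2w)\operatorname{sech}^2w$. The substitution $y=\tanh^2w$ gives

$$
\int_0^1g(y)\,dy=\int_{\mathbb R}f(w)|\tanh w|\,dw, \tag{17}
$$

and likewise for the absolute values and the negative parts.

On the strip $|\operatorname{Im}w|\le\pi/4$ we have $|\tanh w|\le1$. Since $P$ has nonnegative coefficients, $|P(\tanh^2w)|\le4\ln D$ there. Also, $-\ln(1-\tanh^2w)=2\ln\cosh w$. Thus $f$ is analytic on the strip and satisfies

$$
|f(w)|=O\big((\ln D+|\operatorname{Re}w|)e^{-2|\operatorname{Re}w|}\big).
$$

Shifting the contour gives $|\hat f(\omega)|=O(e^{-\pi|\omega|/4}\ln D)$.

Fix $\delta>0$, and now put $K=(4/\pi)(2/5+\delta)\ln D$. Let $f_1$ be the part of $f$ with frequencies in $[-K,K]$. It is real on $\mathbb R$, even, and of exponential type at most $K$. On $\mathbb R$, the difference $f-f_1$ and each of its derivatives are uniformly $\tilde O(D^{-2/5-\delta})=o(\varepsilon)$.

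Let $A=\max_{\mathbb R}|f_1|$. On $[0,y_*]$ we have $|g|\le2A+o(\varepsilon)$. Lemma 9 therefore gives

$$
\int_0^1g_-\le o(\varepsilon)+2y_*A,\qquad\int_0^1|g|=O(\varepsilon+y_*A).
$$

Since $|f_1'|\le KA$, we have $|f_1|\ge A/2$ on an interval of length $1/K$. The integral of $|\tanh w|$ over that interval is at least $c/K^2$. By (17), $A=O(K^2\varepsilon+K^2y_*A)$. As $K^2y_*\to0$, it follows that

$$
A=O(K^2\varepsilon),\qquad\int_0^1g_-=o(\varepsilon). \tag{18}
$$

Each $g_k$ is a fixed linear combination of $f(0),f''(0),\dots,f^{(2k)}(0)$. The bound $|f_1^{(j)}|\le K^jA$ now proves the first assertion.

The functions $f_1(s/K)/(\varepsilon K^2)$ have type at most one and are uniformly bounded on $\mathbb R$, so they form a normal family. Let $\phi$ be a subsequential limit. It is even, bounded on $\mathbb R$, and of type at most one.

By (17) and (18), $\phi\ge0$ on $\mathbb R$. Since $g(0)=-u_1/D\le0$, we must have $\phi(0)=0$. Hence $\phi(s)=s^2F(s)$, with $F$ as in Lemma 10. The expansion $f(w)=g_0+(g_1-g_0)w^2+\cdots$ shows that $F(0)=\lim g_1/(\varepsilon K^4)$.

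Restrict (17) to $|w|\le s_0/K$, bound the rest from below using (18), and let $s_0\to\infty$. Along the subsequence,

$$
\liminf\frac1\varepsilon\int_0^1g\ge\int_{\mathbb R}|s|^3F(s)\,ds\ge512\lim\frac{g_1}{\varepsilon K^4}.
$$

This holds for every subsequential limit, so $\int_0^1g\ge512g_1/K^4-o(\varepsilon)$. Finally, $512/K^4=\beta(1+5\delta/2)^{-4}(\ln D)^{-4}$ and $g_1=O(a_*)$. Letting $\delta\to0$ completes the proof. □

### C. Proof of Theorem 1

By (14), optimal joint actions satisfy $1-T=O(\varepsilon)$. Take any sequence of actions with this property. By Lemma 11, we may pass to a subsequence on which $g_1/a_*$ has a finite limit $\alpha_0$, and then

$$
\liminf\frac1\varepsilon\int_0^1g\ge\beta\alpha_0. \tag{19}
$$

Fix $\alpha>\max\{\alpha_0,0\}$. We have $u_{k+1}=D(1/k-g_k)/(k+1)$, and $g_k=\tilde O(\varepsilon)$ for fixed $k$. We can therefore delete sensors until the only remaining counts are

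$$
u_2'=\Big\lfloor\frac{D(1-\alpha a_*)}2\Big\rfloor,\qquad u_l'=\Big\lfloor\frac{D(1-D^{-0.38})}{l(l-1)}\Big\rfloor\quad(3\le l\le12).
$$

These counts satisfy (A1). On $[0,2y_1]$, their function $g$ equals

$$
(\alpha a_*+O(1/D))\,y+O(D^{-0.38}y^2+y^{12}),
$$

so they also satisfy (A2). By Lemma 8(ii) and (E1), the original actions obey

$$
\liminf\frac{\mathbb E\Gamma}{D\varepsilon}\ge\frac3{2\alpha^4}. \tag{20}
$$

If $\alpha_0\le0$, then $\alpha$ can be arbitrarily small, and (2), (19) and (20) contradict $1-T=O(\varepsilon)$. Thus $\alpha_0>0$. Letting $\alpha\downarrow\alpha_0$ gives

$$
\liminf\frac{1-T}\varepsilon\ge\beta\alpha_0+\frac3{2\alpha_0^4}\ge\kappa .
$$

Together with (14), this proves the formula for $T_{\rm co}$. The bound in Theorem 2 is $o(\varepsilon)$, so the formula also holds for $T_{\rm ind}$.

If $(1-T)/\varepsilon\to\kappa$, then $\alpha_0$ must be the unique minimizer in (1), and both lower bounds must be tight. The two terms of (2) are then asymptotic to $4\kappa\varepsilon/5$ and $\kappa\varepsilon/5$. Since $\int_0^1g=1-m/D$, this proves the last assertion. □

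## VIII. Conclusions and Future Work

For IRSA on the collision channel, with uniformly placed replicas and at least $D$ backlogged sensors, the optimal gap to unit throughput is asymptotic to $\kappa D^{-2/5}(\ln D)^{-16/5}$. Independent sampling attains this limit, and coordinating the replica numbers does not improve even its constant.

The result is asymptotic, and our error terms decay slowly. It is not a numerical prediction for short frames, and it does not conflict with the gains observed in [1] for frames of ten or twenty slots. Sharp bounds at such lengths remain to be found. Our converse also leaves open what can be gained by choosing the positions of the replicas, or by exploiting capture and several receivers.
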